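# Locating the Best Iterate of a Lagrangian Penalization Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** Among the first $k$ iterates of the Lagrangian penalization splitting algorithm of Molinari and Peypouquet, there is one whose Lagrangian gap is $o(1/k)$. Since the gap involves an unknown saddle point, this does not say which iterate to return. We determine how well a deterministic rule can choose, using the information produced by the run. For convex problems with a saddle point, exact proximal steps and a constant admissible step size, the optimal worst-case gap is of order

$$\min\Big\{\frac nk,\ \frac1{\sqrt{k\log k}}\Big\},$$

where $4\le n\le\infty$ is the dimension of the constraint space. Thus, without a bound on the dimension, the best rule improves on the last iterate by a factor of order $\sqrt{\log k}$, and no more. The upper bounds come from two explicit rules that need no estimate of the distance to a saddle point. The lower bound holds for polyhedral problems with a unique multiplier for the linear constraint. If multipliers are not unique and the guarantee must cover all saddle points, it holds even for rules that know the whole problem.

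**Keywords** Convex programming · Lagrange multipliers · Best iterate · Worst-case complexity · Hilbert transform

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

This paper deals with the choice of an output for a primal-dual splitting method. Proximal steps often produce sparse or low-rank points, and averaging may destroy this structure [6]. It is therefore desirable to return one of the iterates. For a descent method one returns the last. In the absence of descent, it is not clear which one to keep.

The question is raised by the Lagrangian penalization splitting algorithm (LaPSA) of Molinari and Peypouquet [1]. This method builds on [2,3] and is related to the Chambolle–Pock iteration [4,5]. In [1], the quality of a point $u$ is measured by the gap

$$D^{\bar w}(u)=\mathcal L(u,\bar v)-\mathcal L(\bar u,\bar v),$$

where $\bar w=(\bar u,\bar v)$ is a saddle point of the Lagrangian. Theorem 2.2 of [1] gives $\min_{1\le j\le k}D^{\bar w}(u_j)=o(1/k)$, as for descent methods. However, the user cannot evaluate $D^{\bar w}$, and the minimizing index may depend on $\bar w$. We ask whether a good index can be found.

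Earlier work mostly concerns outputs prescribed in advance. For several splitting methods and error measures, the last iterate has the sharp rate $k^{-1/2}$, while the average has rate $1/k$ [6–9]. See [10,11] for recent work on these two outputs. Better non-ergodic rates can be obtained by changing the algorithm [12,13]. One may also draw the index at random, as in [14], which here gives $O(1/k)$ in expectation. We know of no deterministic choice with a worst-case gap better than $k^{-1/2}$, and of no lower bound for choices that depend on the run.

We settle both points for LaPSA with a constant step size and exact proximal steps. The results rest on three ideas:

– *A logarithmic filter.* The gaps are nonnegative, so each one is bounded by a weighted sum of its neighbors. With logarithmic weights, the unknown multiplier enters this sum through a Hilbert transform of the dual sequence, which is bounded on average. This gives the rate $1/\sqrt{k\log k}$ in any dimension.

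– *Sensitivities.* With $n$ constraints, the unknown sequence of gaps lies in a known subspace of dimension at most $n+3$. Some coordinate is small on the whole $\ell^1$ unit ball of that subspace. This gives the rate $n/k$.

– *Convex interpolation of a nonconvex orbit.* We run the method on an indefinite quadratic function whose orbit is also an orbit for many convex problems. These problems look identical along the run, and each iterate is bad for one of them.

Bounding an unknown error by a nonnegative combination of known inequalities is in the spirit of accuracy certificates [15]. Sensitivities and their estimation by Auerbach bases come from the literature on sampling [16,17]. Realizing a prescribed orbit by a maximum of affine functions is standard in performance estimation [18].

Section 2 presents the two rules and their rates. Section 3 proves that they are optimal. Implementation is discussed in Sect. 4, and Sect. 5 concludes. Classical facts and two technical proofs are collected in the appendices.

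## 2 Selection Rules

Let $X,Y,Z$ be real Hilbert spaces, and let $A:X\to Z$ and $B:Y\to Z$ be bounded linear operators. We assume that:

– $f:X\to\mathbb R$ is convex, and $\nabla f$ is Lipschitz continuous with constant $L>0$;

– $g:Y\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower-semicontinuous;

– $p:Z\to\mathbb R_+$ is convex and $L_p$-Lipschitz continuous.

The problem is

$$\min\{f(x)+g(y):\ Ax+By=z,\ \ p(z)=0\}.\tag{1}$$

Fix $\lambda,\gamma,\delta>0$, and write $u=(x,y,z)$, $v=(\mu,\nu)\in Z\times\mathbb R$ and $w=(u,v)$. We use the Hilbert norms

$$\|u\|^2=\|x\|^2+\|y\|^2+\|z\|^2,\qquad \|v\|^2=\tfrac1\gamma\|\mu\|^2+\tfrac1\delta\nu^2,\qquad \|w\|^2=\|u\|^2+\|v\|^2.$$

Set $Ku=Ax+By-z$ and $c(u)=(\gamma Ku,\delta p(z))$. The Lagrangian is

$$\mathcal L(u,v)=f(x)+g(y)+\langle v,c(u)\rangle=f(x)+g(y)+\langle\mu,Ku\rangle+\nu p(z).$$

Its set of saddle points $\mathcal S$ consists of the pairs $\bar w=(\bar u,\bar v)$ such that $c(\bar u)=0$ and $\bar u$ minimizes $\mathcal L(\cdot,\bar v)$. In particular, $D^{\bar w}\ge0$ for every $\bar w\in\mathcal S$.

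Starting from $w_0$ with $\nu_0\ge0$, LaPSA performs the following steps for $j\ge0$:

$$
\begin{aligned}
\tilde v_{j+1}&=v_j+\lambda c(u_j),\\
x_{j+1}&=x_j-\lambda\big(\nabla f(x_j)+A^*\tilde\mu_{j+1}\big),\\
y_{j+1}&=\operatorname{prox}_{\lambda g}\big(y_j-\lambda B^*\tilde\mu_{j+1}\big),\\
z_{j+1}&=\operatorname{prox}_{\lambda\tilde\nu_{j+1}p}\big(z_j+\lambda\tilde\mu_{j+1}\big),\\
v_{j+1}&=v_j+\lambda c(u_{j+1}).
\end{aligned}
$$

**Hypothesis (H).** The set $\mathcal S$ is not empty, and there is $\sigma\in(0,1)$ such that

$$\lambda L\|x\|^2+\lambda^2\big(\gamma\|Ku\|^2+\delta L_p^2\|z\|^2\big)\le(1-\sigma)\|u\|^2\quad\text{for all }u.$$

The inequality holds whenever the coefficients in the basic estimate [1, Lemma 2.1] are positive.

**Definition 2.1** A *deterministic selection rule* returns an index $\hat\jmath\in\{1,\dots,k\}$. It may use the parameters, the data $A,B,p$, the iterates $w_0,\dots,w_k$, and the restrictions of $f$ and $g$ to arbitrarily small neighborhoods of these iterates.

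### 2.1 Proposed Rules and Main Results

Our rules use only the computable quantities

$$a_j=\mathcal L(u_j,v_0),\qquad c_j=c(u_j).$$

Let $k\ge12$, and set

$$M=\lfloor k/3\rfloor,\qquad I=\{M+1,\dots,2M\},\qquad \ell=\big\lfloor\sqrt{M/\log M}\big\rfloor,\qquad h=\sum_{s=\ell}^M\frac1s.$$

For a scalar or vector sequence $\psi=(\psi_1,\dots,\psi_k)$, for $j\in I$ and for $1\le s\le M$, define

$$(\mathsf A_s\psi)_j=\frac1{2s}\sum_{i=j-s+1}^{j+s}\psi_i,\qquad (\mathsf T\psi)_j=\psi_j-(\mathsf A_\ell\psi)_j+\frac1{\ell h}\sum_{s=\ell}^M(\mathsf A_s\psi)_j.$$

**Filtering Rule.**

(F1) Compute $\beta=\big(\frac1M\sum_{j\in I}\|(\mathsf Tc)_j\|^2\big)^{1/2}$.

(F2) Keep the set $J=\{j\in I:\|(\mathsf Tc)_j\|\le\sqrt2\,\beta\}$.

(F3) Return the smallest index $\hat\jmath\in J$ that minimizes $(\mathsf Ta)_j$ over $J$.

**Theorem 2.1** *Under Hypothesis* (H), *for every $k\ge12$ the Filtering Rule satisfies*

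$$D^{\bar w}(u_{\hat\jmath})\le\frac{252\,\|w_0-\bar w\|^2}{\sigma\lambda\sqrt{k\log k}}\qquad\text{for all }\bar w\in\mathcal S.$$

For the second rule, suppose that $\dim Z=n<\infty$, and write $I'=\{\lceil k/2\rceil,\dots,k\}$.

**Sensitivity Rule.**

(S1) Let $E\subset\mathbb R^{I'}$ be spanned by the constant sequence $1$, the sequence $(a_j)$, and the $n+1$ coordinate sequences of $(c_j)$.

(S2) Compute $\alpha_j=\max\{\psi_j:\psi\in E,\ \|\psi\|_1\le1\}$ for $j\in I'$.

(S3) Return the smallest index $\hat\jmath$ that minimizes $\alpha_j$.

**Theorem 2.2** *Assume Hypothesis* (H) *and $\dim Z=n<\infty$. For every $k\ge1$ and all $\bar w\in\mathcal S$, the Sensitivity Rule satisfies*

$$D^{\bar w}(u_{\hat\jmath})\le\frac{2(n+3)}k\sum_{j\in I'}D^{\bar w}(u_j)\le\frac{(n+3)\|w_0-\bar w\|^2}{\lambda k}.$$

*In particular, $D^{\bar w}(u_{\hat\jmath})=o(1/k)$ as $k\to\infty$.*

In both theorems, a single index serves all saddle points. The spaces $X$ and $Y$ may have any dimension.

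### 2.2 Convergence Analysis

Fix $\bar w\in\mathcal S$, and write $R=\|w_0-\bar w\|$ and $D_j=D^{\bar w}(u_j)$. For $j\ge1$,

$$D_j=a_j-\mathcal L(\bar u,\bar v)+\langle\bar v-v_0,c_j\rangle,\qquad \lambda c_j=v_j-v_{j-1}.\tag{2}$$

The analysis uses the following estimates.

**Lemma 2.1** *Under Hypothesis* (H), *for every $m\ge1$ we have*

(i) $\|w_m-\bar w\|\le R$ *and* $\displaystyle\sum_{j\ge1}D_j\le\frac{R^2}{2\lambda}$;

(ii) $\displaystyle\sum_{j\ge m}\|c_{j+1}-c_j\|^2\le\frac{4R^2}{\sigma^2\lambda^2m}$;

(iii) $\displaystyle\|c_m\|\le\frac{2R}{\lambda\sqrt{\sigma m}}$ *and* $\displaystyle D_m\le\frac{2R^2}{\lambda\sqrt{\sigma m}}$.

Item (i) is essentially [1, Lemma 2.1]. The other two follow from the monotonicity of a residual, a familiar argument for related methods [7,9]. Appendix B contains a complete proof.

We next record the properties of the filter.

**Proposition 2.1** *Let $k\ge12$. The filter $\mathsf T$ maps constant sequences to constant sequences. Moreover:*

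(i) *if $\psi\ge0$, then $(\mathsf T\psi)_j\ge\psi_j$ for all $j\in I$;*

(ii) *if $\psi\ge0$, then $\displaystyle\sum_{j\in I}(\mathsf T\psi)_j\le\Big(1+\frac M{\ell h}\Big)\sum_{i=1}^k\psi_i$;*

(iii) *under Hypothesis* (H), $\displaystyle\beta\le\frac R\lambda\Big(\frac{4\sqrt3}{\ell h}+\frac{\sqrt2\,\ell}{\sigma M}\Big)$.

*Proof* The first assertion is clear. Since $M\ge4$, we have $1\le\ell\le\sqrt M\le M/2$.

If $\psi\ge0$ and $s\ge\ell$, then $\mathsf A_s\psi\ge(\ell/s)\mathsf A_\ell\psi$, because the windows are nested. Summing over $s$ gives (i). Each index belongs to at most $2s$ windows of length $2s$, so $\sum_{j\in I}(\mathsf A_s\psi)_j\le\sum_i\psi_i$. This gives (ii).

For (iii), put $\phi_i=v_i-\bar v$ for $1\le i\le3M$, and $\phi_i=0$ for all other integers $i$. By (2),

$$\sum_{s=\ell}^M(\mathsf A_sc)_j=\frac1{2\lambda}\sum_{s=\ell}^M\frac{\phi_{j+s}-\phi_{j-s}}s\qquad(j\in I).$$

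The last sum is a truncated Hilbert transform. Since $\|\phi_i\|\le R$, Lemma A.1 yields

$$\Big(\frac1M\sum_{j\in I}\Big\|\sum_{s=\ell}^M(\mathsf A_sc)_j\Big\|^2\Big)^{1/2}\le\frac{8\sqrt{3M}\,R}{2\lambda\sqrt M}=\frac{4\sqrt3\,R}\lambda.\tag{3}$$

Now take $-\ell<t\le\ell$ and $j\in I$. Up to sign, $c_{j+t}-c_j$ is a sum of $|t|$ consecutive increments $c_{i+1}-c_i$, all with $i\ge M/2$. Minkowski's inequality and Lemma 2.1(ii) give

$$\Big(\frac1M\sum_{j\in I}\|c_{j+t}-c_j\|^2\Big)^{1/2}\le\frac{2\sqrt2\,|t|R}{\sigma\lambda M}.$$

The mean of $|t|$ over $-\ell<t\le\ell$ is $\ell/2$. Hence

$$\Big(\frac1M\sum_{j\in I}\|c_j-(\mathsf A_\ell c)_j\|^2\Big)^{1/2}\le\frac{\sqrt2\,\ell R}{\sigma\lambda M}.\tag{4}$$

Combining (3) and (4) proves (iii). □

*Proof of Theorem 2.1.* By Chebyshev's inequality, $|J|\ge M/2$. Take any $j\in J$ and apply $\mathsf T$ to the first identity in (2). The constant term cancels in the following difference, and (F2)–(F3) give

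$$(\mathsf TD)_{\hat\jmath}-(\mathsf TD)_j=(\mathsf Ta)_{\hat\jmath}-(\mathsf Ta)_j+\big\langle\bar v-v_0,(\mathsf Tc)_{\hat\jmath}-(\mathsf Tc)_j\big\rangle\le2\sqrt2\,\beta R.$$

Average over $j\in J$. By Proposition 2.1 and Lemma 2.1(i),

$$D_{\hat\jmath}\le(\mathsf TD)_{\hat\jmath}\le\frac2M\Big(1+\frac M{\ell h}\Big)\frac{R^2}{2\lambda}+2\sqrt2\,\beta R\le\frac{R^2}\lambda\Big(\frac{21}{\ell h}+\frac{5\ell}{\sigma M}\Big).$$

We have $\frac12\sqrt{M/\log M}\le\ell\le\sqrt{M/\log M}$ and $h\ge\log(M/\ell)\ge\frac12\log M$. Therefore

$$D_{\hat\jmath}\le\frac{89R^2}{\sigma\lambda\sqrt{M\log M}}.$$

Finally, $M\ge k/4$ and $M^2\ge k$, so $M\log M\ge\frac18k\log k$. Since $89\sqrt8<252$, the result follows. □

*Proof of Theorem 2.2.* Let $d=\dim E\le n+3$, and take an Auerbach basis $e^1,\dots,e^d$ of $(E,\|\cdot\|_1)$ as in Lemma A.2. Then $\alpha_j\le\sum_r|e^r_j|$, so $\sum_{j\in I'}\alpha_j\le d$. Since $|I'|\ge k/2$, we obtain $\alpha_{\hat\jmath}\le2(n+3)/k$.

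By (2), the nonnegative sequence $(D_j)_{j\in I'}$ belongs to $E$. Thus $D_{\hat\jmath}\le\alpha_{\hat\jmath}\sum_{j\in I'}D_j$. The remaining assertions follow from the summability in Lemma 2.1(i). □

## 3 Worst-Case Instances

All the instances in this section have

$$X=\{0\},\qquad Y=Z,\qquad p(z)=\|z\|,\qquad B=B^*,\qquad\|B\|\le1.\tag{5}$$

Problem (1) then consists in minimizing $g(y)$ subject to $By=0$. We assume throughout that

$$\tau:=\lambda\sqrt\gamma\le1.$$

### 3.1 Main Result

**Theorem 3.1** *Let $n\ge4$ and $k\ge8$. There exist data as in* (5) *with $\dim Z\le n$, a starting point $w_0$, and convex polyhedral functions $g_1,\dots,g_k,g_*$ with the following properties.*

(i) *LaPSA generates the same $w_0,\dots,w_k$ for all these functions, and the functions coincide near $y_0,\dots,y_k$.*

(ii) *For each $1\le j\le k$, the problem with $g=g_j$ has a unique solution and a unique multiplier $\bar\mu$. It has a saddle point $\bar w^j$ such that $\|w_0-\bar w^j\|\le3$ and*

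$$D^{\bar w^j}(u_j)\ge\frac{\gamma\lambda}{512}\min\Big\{\frac nk,\frac1{\sqrt{k\log k}}\Big\}.\tag{6}$$

(iii) *All the points $\bar w^j$ are saddle points of the single problem with $g=g_*$, and* (6) *holds for that problem too.*

By (i), a deterministic rule returns the same index $\hat\jmath$ on all these problems. By (ii), this index is bad for $g_{\hat\jmath}$. Item (iii) shows that complete knowledge of the problem does not help when the guarantee must cover every saddle point.

To state the resulting minimax rate, fix parameters such that

$$\sigma:=1-\lambda-\lambda^2(3\gamma+\delta)>0.$$

Consider all problems with $\mathcal S\ne\emptyset$, with $\dim Z\le n$, and with $\|A\|,\|B\|,L,L_p\le1$. They satisfy Hypothesis (H). Let $\mathcal R_n(k)$ be the infimum of the numbers $\mathcal R$ for which some deterministic selection rule guarantees

$$D^{\bar w}(u_{\hat\jmath})\le\mathcal R\,\|w_0-\bar w\|^2$$

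for all these problems, all starting points and all $\bar w\in\mathcal S$. Theorems 2.1, 2.2 and 3.1 give the following.

**Corollary 3.1** *For $4\le n\le\infty$ and $k\ge12$,*

$$\frac{\gamma\lambda}{4608}\min\Big\{\frac nk,\frac1{\sqrt{k\log k}}\Big\}\le\mathcal R_n(k)\le\frac{252}{\sigma\lambda}\min\Big\{\frac nk,\frac1{\sqrt{k\log k}}\Big\}.$$

In contrast, a uniformly random index has expected gap at most $\|w_0-\bar w\|^2/(2\lambda k)$ in every dimension, by Lemma 2.1(i).

### 3.2 Construction of the Instances

Take $z_0=0$ and $\nu_0=3\sqrt\gamma$, and rescale by

$$\hat B=\tau B,\qquad \hat g=\lambda g,\qquad \xi=\mu/\sqrt\gamma.$$

As long as $\|\xi_j+\hat By_j\|\le3$, the proximal step on $p$ returns $z_{j+1}=0$, and $\nu_{j+1}=\nu_0$. The algorithm then reduces to

$$y_{j+1}=\operatorname{prox}_{\hat g}\big(y_j-\hat B(\xi_j+\hat By_j)\big),\qquad \xi_{j+1}=\xi_j+\hat By_{j+1}.\tag{7}$$

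Suppose that $\hat g(0)=0$, and that some $\bar\xi$ with $\|\bar\xi\|\le3$ satisfies $\hat g(y)+\langle\bar\xi,\hat By\rangle\ge0$ for all $y$. Then $\bar u=0$ and $\bar v=(\sqrt\gamma\,\bar\xi,\nu_0)$ form a saddle point. For this point,

$$\lambda D^{\bar w}(u_j)=\hat g(y_j)+\langle\bar\xi,\hat By_j\rangle,\qquad \|w_0-\bar w\|^2=\|y_0\|^2+\|\xi_0-\bar\xi\|^2.\tag{8}$$

We regard $\mathbb C^{2N}$ as a real Hilbert space of dimension $4N$, and write

$$\varepsilon=\frac{\tau^2}{4k},\qquad W(\omega)=1+\frac{\omega^2}\varepsilon.$$

The next lemma produces an orbit with undamped oscillations at prescribed frequencies. This requires negative curvature, which is not visible from the points of the orbit.

**Lemma 3.1** *Let $k\ge1$ and $\omega_1,\dots,\omega_N\in(0,\tau]$. Let $\theta_1,\dots,\theta_N$ be positive and sum to $1$. There are real diagonal operators $H$ and $\hat B$ on $\mathbb C^{2N}$, with the entries of $\hat B$ in $(0,\tau]$, and sequences $(y_j)$ and $(\xi_j)$ with the following properties. Write $q(y)=\frac12\langle Hy,y\rangle$.*

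(a) *For all $j\ge0$, we have $\|\xi_j\|^2\le\|y_j\|^2\le17/16$ and*

$$y_{j+1}+Hy_{j+1}=y_j-\hat B(\xi_j+\hat By_j),\qquad \xi_{j+1}=\xi_j+\hat By_{j+1}.$$

(b) *We have $q(y_j)\ge\varepsilon/12$ and $q(y_j-y_{j'})>0$ for all distinct $j,j'\in\{0,\dots,k\}$.*

(c) *For $1\le r\le N$, the $r$th coordinate of $\hat By_j$ is $\dfrac{b_r\sqrt{\theta_r}}{4W(\omega_r)}e^{\mathrm ij\omega_r}$, where $b_r\ge\omega_r/2$.*

The proof is in Appendix C. The lemma reduces the construction of bad instances to the choice of a trigonometric sum. For

$$P(t)=\operatorname{Re}\sum_{r=1}^NP_re^{\mathrm i\omega_rt},\qquad P_r\ne0,\quad \omega_r\in(0,\tau],$$

define

$$[P]=\sum_{r=1}^N\frac{|P_r|\,W(\omega_r)}{\omega_r}.$$

**Proposition 3.1** *Assume that $[P]\le1/8$. Let $S\subset\mathbb R$ be a finite non-empty set such that*

$$P(j-s)\ge-\varepsilon/16\qquad\text{for all }0\le j\le k\text{ and }s\in S.$$

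*Then there are data as in* (5) *with $\dim Z=4N$, a point $w_0$, and convex polyhedral functions $g_s$ ($s\in S$) and $g_*\ge0$, all vanishing at $0$, such that:*

(i) *these functions generate the same $w_0,\dots,w_k$ and coincide near $y_0,\dots,y_k$;*

(ii) *the problem with $g_s$ has a unique solution and a unique multiplier $\bar\mu$;*

(iii) *the problems with $g_s$ and $g_*$ share a saddle point $\bar w^s$ with $\|w_0-\bar w^s\|\le3$, and for both problems*

$$\lambda D^{\bar w^s}(u_j)\ge P(j-s)\qquad(1\le j\le k).$$

*Proof* Apply Lemma 3.1 with $\theta_r=|P_r|W(\omega_r)/(\omega_r[P])$. For $s\in S$, define $\xi^s\in\mathbb C^{2N}$ as follows. Its last $N$ coordinates vanish. For $r\le N$, its $r$th coordinate is the complex conjugate of

$$\frac{4W(\omega_r)}{b_r\sqrt{\theta_r}}\,P_re^{-\mathrm i\omega_rs}.$$

By (c),

$$\langle\xi^s,\hat By_j\rangle=P(j-s),\qquad \|\xi^s\|^2\le64\sum_r\frac{|P_r|^2W(\omega_r)^2}{\omega_r^2\,\theta_r}=64[P]^2\le1.$$

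Consider the tangent affine functions of $q$ along the orbit,

$$t_j(y)=\langle Hy_j,y\rangle-q(y_j)=q(y)-q(y-y_j),$$

and set

$$\hat g_s(y)=\max\Big\{-\langle\xi^s,\hat By\rangle,\ \max_{0\le j\le k}t_j(y)\Big\},\qquad \hat g_*=\max\Big\{0,\ \max_{s\in S}\hat g_s\Big\}.$$

At $y_j$, the function $t_j$ equals $q(y_j)\ge\varepsilon/12$. Every other affine piece is strictly smaller there. For $t_{j'}$ this follows from (b), and the remaining pieces are at most $\varepsilon/16$.

Consequently, all our functions equal $t_j$ near $y_j$ and have gradient $Hy_j$ at that point. By (a), the sequence $(y_j,\xi_j)$ satisfies (7) up to index $k$, and $\|\xi_j+\hat By_j\|\le3$. This proves (i).

Since $t_j(0)=-q(y_j)<0$, we have $\hat g_s(y)=-\langle\xi^s,\hat By\rangle$ near $0$. As $\hat B$ is invertible, $u=0$ is the only feasible point and $\bar\mu=\sqrt\gamma\,\xi^s$ is the only multiplier. This proves (ii).

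Both $\hat g_s$ and $\hat g_*$ vanish at $0$ and majorize $-\langle\xi^s,\hat B\,\cdot\rangle$. Hence (8) applies with $\bar\xi=\xi^s$. It gives $\lambda D^{\bar w^s}(u_j)=q(y_j)+P(j-s)$ and

$$\|w_0-\bar w^s\|^2\le\tfrac{17}{16}+\Big(\sqrt{\tfrac{17}{16}}+1\Big)^2<9,$$

which proves (iii). □

*Proof of Theorem 3.1.* Set

$$N=\min\Big\{\lfloor n/4\rfloor,\ \big\lfloor\sqrt{k/\log k}\big\rfloor\Big\},\qquad \omega_r=\frac{r\tau}{2N^2}\quad(1\le r\le N).$$

Then $N\ge\frac18\min\{n,\sqrt{k/\log k}\}$. Also $N^2(1+\log N)\le k$, because $1+\frac12\log k\le\log k$ for $k\ge8$. Take

$$P(t)=\frac\varepsilon8\sum_{r=1}^N\Big(1-\frac r{N+1}\Big)\cos(\omega_rt).$$

The function $1+16P(t)/\varepsilon$ is the Fejér kernel evaluated at $\omega_1t$. Thus $P\ge-\varepsilon/16$ everywhere, and $P(0)=\varepsilon N/16$. Moreover,

$$[P]\le\frac18\sum_{r=1}^N\Big(\frac\varepsilon{r\omega_1}+r\omega_1\Big)\le\frac18\Big(\frac{\tau N^2(1+\log N)}{2k}+\frac\tau2\Big)\le\frac18.\tag{9}$$

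Apply Proposition 3.1 with $S=\{1,\dots,k\}$. For each $j\in S$,

$$D^{\bar w^j}(u_j)\ge\frac{P(0)}\lambda=\frac{\gamma\lambda N}{64k},$$

and (6) follows. □

*Remark 1* The logarithm enters through the harmonic sum in (9). A one-sided spike in the gaps makes $j\mapsto\langle\xi^s,\xi_j\rangle$ resemble a sawtooth, whose Fourier coefficients decay like $1/r$. The same mechanism produces the logarithmic norm of triangular truncation [19]. The Hilbert transform in (3) is the corresponding test for the upper bound.

### 3.3 Comparison with a Prescribed Index

For comparison, we check that the usual rate $k^{-1/2}$ (see [7,8]) is also sharp for the gap considered here.

**Proposition 3.2** *For each $k\ge1$, there are a finite-dimensional polyhedral problem as in* (5), *a starting point $w_0$ and a saddle point $\bar w$ such that $\|w_0-\bar w\|\le3$ and*

$$D^{\bar w}(u_k)\ge\frac{\sqrt\gamma}{72\sqrt k}.$$

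*Proof* Put $\omega_r=r\tau/(2k)$, and expand

$$Q(t)=\cos^{2k}(\omega_1t/2)=Q_0+\sum_{r=1}^kQ_r\cos(\omega_rt).$$

The coefficients are positive and sum to $1$. Also $\sum_rQ_r\omega_r^2=-Q''(0)=\varepsilon/2$. Hence

$$P(t):=\frac{Q'(t)}{12}=-\frac\tau{24}\cos^{2k-1}(\omega_1t/2)\sin(\omega_1t/2)$$

satisfies $[P]\le1/8$.

Take $s=k+2\sqrt k/\tau$. For $0\le j\le k$, the angle $\omega_1(j-s)/2$ lies in $[-3/4,0]$, so $P(j-s)\ge0$. For $j=k$, the angle is $-\vartheta$ with $\vartheta=1/(2\sqrt k)$. Since $\cos^{2k}\vartheta\ge1-k\vartheta^2=3/4$ and $\sin\vartheta\ge0.95\,\vartheta$, we obtain $P(k-s)\ge\tau/(72\sqrt k)$. Now use Proposition 3.1 with $S=\{s\}$. □

Applied with $j$ in place of $k$, this shows that any index $j\le k$ fixed in advance has a worst-case gap of order at least $k^{-1/2}$. The gain in Theorem 2.1 therefore requires inspecting the run.

### 3.4 A Single Infinite-Dimensional Problem

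The instances in Theorem 3.1 depend on $k$. The obstruction also occurs along a single orbit.

**Theorem 3.2** *Let $(\eta_k)$ be a positive sequence tending to $0$. There are a problem as in* (5) *on a separable Hilbert space and a starting point such that, for infinitely many $k$,*

$$\min_{1\le j\le k}\ \sup\big\{D^{\bar w}(u_j):\bar w\in\mathcal S,\ \|w_0-\bar w\|\le3\big\}\ge\frac{\eta_k}{\sqrt{k\log k}}.$$

*Proof* Choose increasing integers $k_i\ge8$, for $i\ge1$, with $\eta_{k_i}\le4^{-i}\gamma\lambda/512$. Let $Y_i$, $B_i$, $g_*^{(i)}$ and $(y_0^{(i)},\xi_0^{(i)})$ be the data constructed for Theorem 3.1 with $k=n=k_i$. Set

$$Y=\bigoplus_iY_i,\qquad B=\bigoplus_iB_i,\qquad g(y)=\sum_i4^{-i}g_*^{(i)}(2^iy^{(i)}).$$

The function $g$ is convex, lower-semicontinuous and nonnegative, with $g(0)=0$. Start the $i$th block at $2^{-i}(y_0^{(i)},\xi_0^{(i)})$, so that $\|y_0\|^2+\|\xi_0\|^2<1$.

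Consider iteration (7). The computation leading to (10) in Appendix B, with $z$ and $\nu$ deleted and the origin as saddle point, gives

$$\|y_{j+1}\|^2+\|\xi_{j+1}\|^2+\|y_{j+1}-y_j\|^2\le\|y_j\|^2+\|\xi_j\|^2+\|\hat B(y_{j+1}-y_j)\|^2.$$

Since $\|\hat B\|\le1$, it follows that $\|\xi_j+\hat By_j\|\le\sqrt2$ for all $j$. Thus LaPSA coincides with (7) for all time. Its $i$th block is the orbit of the $i$th problem, scaled by $2^{-i}$.

Given $j\le k_i$, let $\bar\xi$ equal $2^{-i}\xi^j$ in the $i$th block and $0$ elsewhere. By (8), this defines a saddle point within distance $3$ of $w_0$. The other blocks contribute nonnegative terms to the gap. By (6), the gap at $u_j$ is therefore at least $4^{-i}\gamma\lambda/(512\sqrt{k_i\log k_i})$. □

Under Hypothesis (H), each individual saddle point of this problem still admits a best iterate with gap $o(1/k)$. So the index in [1, Theorem 2.2] cannot, in general, be chosen uniformly over bounded sets of saddle points. By Theorem 2.2, such a choice is possible when $\dim Z<\infty$.

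## 4 Implementation Issues

Neither rule requires additional proximal or gradient steps. Both use the values $f(x_j)+g(y_j)$ and the residuals $c_j$. The filter $\mathsf T$ is a convolution, so it can be applied with $O(k\log k)$ vector operations. The Sensitivity Rule solves at most $k$ linear programs, each an $\ell^1$-constrained problem over a space of dimension at most $n+3$.

Both rules return an index $\hat\jmath\ge k/3$. By Lemma 2.1(iii), the selected point has constraint violation $O(k^{-1/2})$, the same order as the bound for the last iterate. The improvement we prove concerns only the gap $D^{\bar w}$.

The constant in Theorem 2.1 has not been optimized, and the gain over the last iterate is asymptotic. The role of that theorem is to identify the exact limit of deterministic selection. When there are few constraints, Theorem 2.2 gives a polynomial improvement with a small constant.

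## 5 Conclusions

For LaPSA with exact proximal steps and a constant admissible step size, we have determined how much of the best-iterate rate can be realized by a deterministic choice. With a fixed finite number of constraints, the full rate $o(1/k)$ is attained. The optimal uniform bound grows linearly with the number of constraints up to order $\sqrt{k/\log k}$, and then stays at order $1/\sqrt{k\log k}$. A random index has expected gap $O(1/k)$ in every dimension.

We have not treated variable step sizes or inexact subproblems. Also, our lower bound for problems with a unique multiplier does not cover rules that query $g$ away from the iterates. It would be interesting to know how many such queries are needed to locate a good iterate.

## Appendix A: Auxiliary Results

**Lemma A.1** *Let $V$ be a Hilbert space and let $1\le\ell\le M$. The operator*

$$\phi\mapsto\Big(\sum_{s=\ell}^M\frac{\phi_{j+s}-\phi_{j-s}}s\Big)_{j\in\mathbb Z}$$

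*has norm at most $8$ on $\ell^2(\mathbb Z;V)$.*

*Proof* Its Fourier multiplier is $2\mathrm i\sum_{s=\ell}^M\sin(s\omega)/s$. All partial sums of $\sum_{s\ge1}\sin(s\omega)/s$ are bounded in absolute value by $\int_0^\pi t^{-1}\sin t\,dt<2$ (see [20]). Apply Plancherel's theorem to each coordinate. □

**Lemma A.2** (Auerbach; see [21, Proposition 1.c.3]) *Every normed space of finite dimension $d$ has a basis of unit vectors $e^1,\dots,e^d$ such that $\max_r|t_r|\le\|\sum_rt_re^r\|$ for all scalars $t_1,\dots,t_d$.*

## Appendix B: Proof of Lemma 2.1

The symbol $\Delta$ denotes an increment from $j$ to $j+1$. Note that $\nu_j$ and $\tilde\nu_j$ are nonnegative.

*Item* (i). The optimality conditions of the primal steps and the descent lemma give

$$2\lambda\big[\mathcal L(u_{j+1},\tilde v_{j+1})-\mathcal L(\bar u,\tilde v_{j+1})\big]\le\|u_j-\bar u\|^2-\|u_{j+1}-\bar u\|^2-\|\Delta u\|^2+\lambda L\|\Delta x\|^2.$$

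The left-hand side equals $2\lambda D_{j+1}+2\langle\tilde v_{j+1}-\bar v,\Delta v\rangle$. Moreover,

$$2\langle\tilde v_{j+1}-\bar v,\Delta v\rangle=\|v_{j+1}-\bar v\|^2-\|v_j-\bar v\|^2+\lambda^2\|c_j\|^2-\lambda^2\|\Delta c\|^2.$$

Therefore

$$\|w_{j+1}-\bar w\|^2+2\lambda D_{j+1}+\|\Delta u\|^2+\lambda^2\|c_j\|^2\le\|w_j-\bar w\|^2+\lambda L\|\Delta x\|^2+\lambda^2\|\Delta c\|^2.\tag{10}$$

Hypothesis (H) implies

$$\lambda L\|\Delta x\|^2+\lambda^2\|\Delta c\|^2\le(1-\sigma)\|\Delta u\|^2.\tag{11}$$

Summing (10) proves (i), and also gives

$$\sum_{j\ge0}\big(\sigma\|u_{j+1}-u_j\|^2+\lambda^2\|c_j\|^2\big)\le R^2.\tag{12}$$

*Items* (ii) *and* (iii). For $j\ge1$, let $y_j^*\in\partial g(y_j)$ and $z_j^*\in\partial p(z_j)$ be the subgradients given by the proximal steps. If $\tilde\nu_j=0$, any element of $\partial p(z_j)$ may be used. Define the linear map $\Gamma_ju=(\gamma Ku,\delta\langle z_j^*,z\rangle)$, and set

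$$\varphi_j=(\nabla f(x_j),y_j^*,0)+\Gamma_j^*v_j\in\partial_u\mathcal L(u_j,v_j).$$

Since $v_{j+1}-\tilde v_{j+1}=\lambda\Delta c$, the iteration reads

$$\varphi_{j+1}=-\frac{\Delta u}\lambda+e_j,\qquad e_j=(\Delta\nabla f,0,0)+\lambda\Gamma_{j+1}^*\Delta c,$$

where $\Delta\nabla f=\nabla f(x_{j+1})-\nabla f(x_j)$.

By Hypothesis (H), the map $\Psi u=(\sqrt{\lambda L}\,x,\lambda\Gamma_{j+1}u)$ satisfies $\|\Psi\|^2\le1-\sigma$. As $e_j=\Psi^*(\Delta\nabla f/\sqrt{\lambda L},\Delta c)$, we have

$$\|e_j\|^2\le(1-\sigma)\Big(\frac{\|\Delta\nabla f\|^2}{\lambda L}+\|\Delta c\|^2\Big).\tag{13}$$

Together with (11), this gives $\|e_j\|\le\|\Delta u\|/\lambda$. Hence $\|\varphi_{j+1}\|\le2\|\Delta u\|/\lambda$. Writing $G_j=\|\varphi_j\|^2+\|c_j\|^2$, we deduce from (12) that

$$\sum_{j\ge1}G_j\le\frac{4R^2}{\sigma\lambda^2}.\tag{14}$$

For $j\ge1$, the convexity of $p$ gives

$$\langle\nu_{j+1}z_{j+1}^*-\nu_jz_j^*,\Delta z\rangle\ge(\nu_{j+1}-\nu_j)\big(p(z_{j+1})-p(z_j)\big).$$

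Using also the monotonicity of $\partial g$ and the cocoercivity of $\nabla f$, we obtain

$$\langle\Delta\varphi,\Delta u\rangle\ge\frac1L\|\Delta\nabla f\|^2+\langle\Delta v,\Delta c\rangle.$$

Substitute $\Delta u=\lambda(e_j-\varphi_{j+1})$ and $\Delta v=\lambda c_{j+1}$. This yields

$$G_{j+1}-G_j+\|\Delta\varphi\|^2+\|\Delta c\|^2+\frac2{\lambda L}\|\Delta\nabla f\|^2\le2\langle\Delta\varphi,e_j\rangle\le\|\Delta\varphi\|^2+\|e_j\|^2.$$

By (13), it follows that $G_{j+1}+\sigma\|\Delta c\|^2\le G_j$. Thus $(G_j)$ is non-increasing, and (14) gives $G_m\le4R^2/(\sigma\lambda^2m)$. Summing the last recursion from $m$ onward proves (ii).

Finally, $\|c_m\|\le\sqrt{G_m}$, and

$$D_m\le\langle\varphi_m,u_m-\bar u\rangle+\langle\bar v-v_m,c_m\rangle\le R\sqrt{G_m}.$$

This proves (iii). □

## Appendix C: Proof of Lemma 3.1

*Scalar orbits.* For $\zeta\in\mathbb C\setminus\{0,1\}$, put

$$d=|\zeta|^2+|1-\zeta|^2\ge\tfrac12,\qquad \kappa=\frac1d-1,\qquad b=\frac{|1-\zeta|}{\sqrt d}.$$

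The sequences $y_j=\zeta^j$ and $\xi_j=\frac{b\zeta}{\zeta-1}\zeta^j$ satisfy $\xi_{j+1}=\xi_j+by_{j+1}$ and $|\xi_j|\le|y_j|$. They also satisfy $(1+\kappa)y_{j+1}=y_j-b(\xi_j+by_j)$, because

$$1-b^2-\frac{b^2\zeta}{\zeta-1}=\frac{|\zeta|^2-\zeta(\bar\zeta-1)}d=\frac\zeta d.$$

We associate two such orbits with each frequency $\omega=\omega_r$. Their parameters $\kappa$ and $b$ are the diagonal entries of $H$ and $\hat B$. Write $W=W(\omega_r)$ and $\theta=\theta_r$.

*The undamped coordinate.* In coordinate $r$, take $\zeta=e^{\mathrm i\omega}$ and multiply the orbit by $\sqrt\theta/(4W)$. Since $|1-\zeta|=2\sin(\omega/2)$ and $\omega\le1$, we have

$$\omega/2\le b\le\omega\le\tau,\qquad \kappa=-b^2\ge-\omega^2\ge-\varepsilon W.$$

*The damped coordinate.* In coordinate $N+r$, take $\zeta'=\rho e^{\mathrm i\vartheta}$, where

$$\rho=1-\varepsilon,\qquad m=\lceil\omega/\sqrt\varepsilon\,\rceil,\qquad \vartheta=\omega/m,$$

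and multiply the orbit by $\sqrt\theta$. Note that $\vartheta^2\le\varepsilon$ and $m^2\le2W$. The corresponding parameters satisfy

$$1-d'=2\rho(\cos\vartheta-\rho)\ge\rho\varepsilon,\qquad b'^2\le2(\varepsilon^2+\vartheta^2)\le4\varepsilon\le\tau^2.$$

In particular, $\kappa'\ge\rho\varepsilon$. Since $\varepsilon\le1/(4k)$, Bernoulli's inequality gives

$$\kappa'\rho^{j+j'}\ge\varepsilon\rho^{2k+1}\ge\varepsilon/4\qquad(0\le j,j'\le k).\tag{15}$$

Properties (a) and (c) now follow from the construction.

*Positivity.* For $j\le k$, the two coordinates contribute at least

$$\theta\Big(\frac\varepsilon4-\frac{\varepsilon W}{16W^2}\Big)\ge\frac{3\varepsilon\theta}{16}$$

to $2q(y_j)$. Summing over $r$ gives $q(y_j)\ge3\varepsilon/32\ge\varepsilon/12$.

Next, take distinct $j,j'\le k$, and write $\chi=|1-e^{\mathrm i(j-j')\vartheta}|^2$. Because $\omega=m\vartheta$ with $m$ an integer,

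$$|1-e^{\mathrm i(j-j')\omega}|^2\le m^2\chi\le2W\chi.$$

The undamped coordinate therefore contributes at least $-\varepsilon\theta\chi/8$ to $2q(y_j-y_{j'})$. By (15), the damped coordinate contributes

$$\theta\kappa'\big[(\rho^j-\rho^{j'})^2+\rho^{j+j'}\chi\big]>\frac{\varepsilon\theta\chi}4.$$

Each pair thus has a strictly positive total contribution. This proves (b). □

## References

1. Molinari, C., Peypouquet, J.: Lagrangian penalization scheme with parallel forward–backward splitting. J. Optim. Theory Appl. **177**, 413–447 (2018)
2. Chen, G., Teboulle, M.: A proximal-based decomposition method for convex minimization problems. Math. Program. **64**, 81–101 (1994)
3. Frankel, P., Peypouquet, J.: Lagrangian-penalization algorithm for constrained optimization and variational inequalities. Set-Valued Var. Anal. **20**, 169–185 (2012)
4. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**, 120–145 (2011)
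5. Becker, S.: The Chen–Teboulle algorithm is the proximal point algorithm. arXiv:1908.03633 (2019)
6. Davis, D.: Convergence rate analysis of primal-dual splitting schemes. SIAM J. Optim. **25**, 1912–1943 (2015)
7. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115–163. Springer (2016)
8. Golowich, N., Pattathil, S., Daskalakis, C., Ozdaglar, A.: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In: Conference on Learning Theory (2020)
9. Cai, Y., Oikonomou, A., Zheng, W.: Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228 (2022)
10. Chen, K., Sun, D., Yuan, Y., Zhang, G., Zhao, X.: ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610 (2026)
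11. Liu, K., Hu, J.: Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305 (2026)
12. Sabach, S., Teboulle, M.: Faster Lagrangian-based methods in convex optimization. SIAM J. Optim. **32**, 204–227 (2022)
13. Guo, H., Maulén, J.J., Peypouquet, J.: Preconditioned primal-dual algorithms for saddle point problems: non-ergodic convergence rates. arXiv:2607.08633 (2026)
14. Ghadimi, S., Lan, G.: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. **23**, 2341–2368 (2013)
15. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78 (2010)
16. Langberg, M., Schulman, L.J.: Universal ε-approximators for integrals. In: ACM-SIAM Symposium on Discrete Algorithms, pp. 598–607 (2010)
17. Dasgupta, A., Drineas, P., Harb, B., Kumar, R., Mahoney, M.W.: Sampling algorithms and coresets for $\ell_p$ regression. SIAM J. Comput. **38**, 2060–2078 (2009)
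18. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
19. Kwapień, S., Pełczyński, A.: The main triangle projection in matrix spaces and its applications. Studia Math. **34**, 43–68 (1970)
20. Gronwall, T.H.: Über die Gibbssche Erscheinung und die trigonometrischen Summen $\sin x+\frac12\sin2x+\dots+\frac1n\sin nx$. Math. Ann. **72**, 228–243 (1912)
21. Lindenstrauss, J., Tzafriri, L.: Classical Banach Spaces I. Springer, Berlin (1977)
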